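# A dithered dual gradient method that beats the worst-case trade-off between acceleration and round-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated gradient methods accumulate round-off errors, while plain ones converge slowly. The best compromise is known for worst-case errors. This paper improves on it polynomially, in every dimension, when the point at which the gradient is evaluated is rounded with subtractive dither or displaced by independent Gaussian noise, and all other operations are exact. Consider an $L$-smooth convex function on $\mathbb R^m$ with a constrained minimizer of norm at most $R$, errors of scale $\sigma$ per coordinate, and $\rho=\sigma\sqrt m$. For $L\rho^2\le\varepsilon\le LR^2$, expected accuracy $O(\varepsilon)$ is reached with

$$O\Big((LR^2/\varepsilon)^{1/2}+(LR^2/\varepsilon)^{4/5}(L\rho^2/\varepsilon)^{3/5}\Big)$$

gradient evaluations. For worst-case errors of the same size, in high dimension, every method needs the second term with both exponents equal to one. On the dual of a strongly convex program, the same count gives guarantees on primal cost and feasibility. We do not know whether the new exponents are optimal.

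*Keywords:* Embedded systems; Convex optimization; Round-off errors; Dither

## 1. Introduction

Embedded Model Predictive Control (MPC) requires solving a convex program at every sampling instant, often with short arithmetic words. Dual first-order methods suit this task because their iterations are cheap and can be counted in advance (Richter, Morari, & Jones, 2011). The designer must then balance the number of iterations against the number of bits.

Patrinos, Guiggiani, and Bemporad (2015) analyzed dual gradient projection in fixed-point arithmetic and derived word lengths that guarantee a given primal accuracy. They avoided acceleration because it accumulates errors (Devolder, Glineur, & Nesterov, 2014). As future work, they proposed modifying the accelerated method to attain the best trade-off between speed and error accumulation.

Existing theory suggests an answer. Suppose that the objective is convex and $L$-smooth, that a solution has norm at most $R$, and that each gradient is evaluated at a point displaced by an error of norm about $\rho$. For a target accuracy $\varepsilon$, let

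$$N_0\triangleq\sqrt{LR^2/\varepsilon},\qquad \theta\triangleq N_0L\rho^2/\varepsilon. \tag{1}$$

Thus $N_0$ is the order of the iteration count of Nesterov's method in exact arithmetic, and $\theta$ bounds the order of the error it accumulates, in units of $\varepsilon$. For $\varepsilon$ above a multiple of $L\rho^2$, the intermediate gradient methods of Devolder, Glineur, and Nesterov (2013) need $O(N_0(1+\theta))$ iterations, and this is optimal for their inexact oracle.

Modeling the errors as random has not improved this bound. Gradient noise of variance $L^2\rho^2$ leads to the same count, which is again optimal if only the variance is known (Lan, 2012; see also Dvurechensky & Gasnikov, 2016). At $\varepsilon\approx L\rho^2$ both theories give $N_0^2$ iterations, so acceleration is lost entirely.

Sharper results exploit quadratic structure. Examples are the bounds of Dieuleveut, Flammarion, and Bach (2017) for structured noise and the analysis of stochastic rounding by Kim and Park (2026). However, the dual of an MPC problem is generally not quadratic when input or state constraints remain in the inner problem.

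### 1.1. Contribution

We show that the trade-off above can be beaten for all smooth convex objectives. The assumption is that the displacements are independent, identically distributed and centered, and that they are $\sigma$-Lipschitz images of a Gaussian vector, with $\rho=\sigma\sqrt m$. This covers Gaussian noise and the uniform white-noise model of round-off, which subtractive dither realizes exactly. For $L\rho^2\le\varepsilon\le LR^2$, the numbers of gradient evaluations compare as follows, up to constants.

| Error model | Evaluations | At $\varepsilon\approx L\rho^2$ |
|---|---|---|
| Worst case | $N_0(1+\theta)$ | $LR^2/\varepsilon$ |
| Bounded variance | $N_0(1+\theta)$ | $LR^2/\varepsilon$ |
| Dither (Theorem 11) | $N_0(1+\theta^{3/5})$ | $(LR^2/\varepsilon)^{4/5}$ |

Equivalently, the round-off term decreases with the number $N$ of evaluations as $N^{-5/7}$ instead of $N^{-1/2}$, until it reaches the level $L\rho^2$. The bound holds in expectation, allows any closed convex constraint set, and contains no logarithms or further dependence on the dimension. Theorem 12 gives the corresponding primal guarantees. To our knowledge, no previous dimension-free bound for this class reaches the level $L\rho^2$ with $o(R^2/\rho^2)$ evaluations.

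The method applies momentum only once per block of short gradient steps. Within a block, the variance of the iterate stays bounded however many errors are made. Moreover, a small Gaussian perturbation added by the algorithm squares the relative bias that this variance causes.

Several ingredients are borrowed:

- Gaussian smoothing is used for non-smooth problems by Duchi, Bartlett, and Wainwright (2012).
- Momentum around an inner solver goes back to Güler (1992), and is applied to blocks of stochastic gradient steps by Douillard et al. (2023).
- Lemma 4 is related to the stability arguments of Feldman, Mironov, Talwar, and Thakurta (2018).
- Lemma 5 is a form of the Stein-discrepancy bound of Ledoux, Nourdin, and Peccati (2015). A similar second-order effect is exploited in sampling by Das, Nagaraj, and Raj (2023).
- Constraints are treated by a variant of the method of multipliers (Rockafellar, 1976).

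The new step is to combine these tools into an inexact oracle for the *mean* iterate, with an error small enough to change the exponent.

### 1.2. Structure of the paper

Section 2 defines the error model and recalls the worst-case barrier. Section 3 analyzes one block of gradient steps. Section 4 adds momentum and constraints and proves the main results. Section 5 translates them into numbers of bits, and Section 6 concludes.

A prime denotes transposition, $\|\cdot\|$ the Euclidean or spectral norm, $\Pi_Y$ the projection on $Y$, and $[\cdot]_+$ the componentwise positive part. We write $\operatorname{Var}X\triangleq\mathbb E\|X-\mathbb EX\|^2$. The Wasserstein distance $W_2(X,\tilde X)$ is the minimum of $(\mathbb E\|X-\tilde X\|^2)^{1/2}$ over couplings of the two laws.

A convex $L$-smooth function $\varphi$ on $\mathbb R^m$ satisfies (Nesterov, 2004)

$$\tfrac1{2L}\|\nabla\varphi(x)-\nabla\varphi(y)\|^2\le\varphi(x)-\varphi(y)-\nabla\varphi(y)'(x-y)\le\tfrac L2\|x-y\|^2. \tag{2}$$

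Let $Z,\tilde Z$ be independent standard Gaussian vectors and $Z_s\triangleq sZ+\sqrt{1-s^2}\,\tilde Z$. For real Lipschitz functions $\varphi,\psi$ (Bobkov, Götze, & Houdré, 2001),

$$\operatorname{Cov}(\varphi(Z),\psi(Z))=\int_0^1\mathbb E[\nabla\varphi(Z_s)'\nabla\psi(Z)]\,ds. \tag{3}$$

Applying (3) to each coordinate shows that an $\mathbb R^m$-valued $\Lambda$-Lipschitz function of $Z$ has variance at most $m\Lambda^2$, whatever the dimension of $Z$.

## 2. Motivation

Consider the problem

$$\text{minimize }\Phi(y)\quad\text{subject to }y\in Y, \tag{4}$$

where $\Phi:\mathbb R^m\to\mathbb R$ is convex and $L$-smooth, and $Y$ is a closed convex set containing the origin. We assume that a minimizer $y^\star$ with $\|y^\star\|\le R$ exists, and write $\Phi^\star\triangleq\Phi(y^\star)$. The algorithm can project on $Y$, but it accesses $\Phi$ only as follows.

**Definition 1.** A *$\sigma$-perturbed oracle*, $\sigma>0$, answers an input $y\in\mathbb R^m$ with $\nabla\Phi(y+e)$. Here $e=\mathcal T(\xi)$, where $\xi$ is a fresh standard Gaussian vector and $\mathcal T$ is a fixed $\sigma$-Lipschitz map with $\mathbb Ee=0$. We set $\rho\triangleq\sigma\sqrt m$.

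By (3), $\mathbb E\|e\|^2\le\rho^2$. The algorithm needs to know $\sigma$, but neither $e$ nor $\mathcal T$.

**Example 2** (*Subtractive dither*). Let $h=2^{-p}$ and draw $d$ uniformly from $[-h/2,h/2]^m$. Round $y+d$ to the nearest vector $q$ with $p$ fractional bits, and evaluate the gradient at $q-d$. For every $y$, the error $e=q-d-y$ is uniform on $[-h/2,h/2]^m$ (Schuchman, 1964). Taking $\mathcal T$ to be the scaled and centered Gaussian distribution function in each coordinate gives Definition 1 with $\sigma=h/\sqrt{2\pi}$.

Ordinary rounding, whether to nearest or stochastic, is not covered, since its error law depends on $y$.

For comparison, we show that worst-case displacements of the same size force the term $N_0\theta$, even when $\Phi$ is exactly smooth. The argument is the reduction to non-smooth optimization used by Devolder et al. (2014), applied to a classical hard instance (Nemirovski & Yudin, 1983).

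**Proposition 3.** *Let $m\ge8N$ be a power of two and let $Y$ be the ball of radius $R$. For every randomized method that makes $N$ calls and returns $\hat y\in Y$, there are a convex $L$-smooth $\Phi$ and a rule choosing displacements $e\in\{-\sigma,\sigma\}^m$ such that*

$$\mathbb E\Phi(\hat y)-\Phi^\star\ge\frac{L\rho R}{8\sqrt N}-\frac{L\rho^2}2. \tag{5}$$

**Proof.** Take orthonormal vectors $c_1,\dots,c_{8N}$ with entries $\pm m^{-1/2}$ and independent uniform signs $s_k$. Let

$$\psi(y)=L\rho\max_k s_kc_k'y,\qquad \Phi(y)=\min_x\{\psi(x)+\tfrac L2\|x-y\|^2\}.$$

Then $\Phi$ is convex and $L$-smooth, and $\psi-L\rho^2/2\le\Phi\le\psi$. If $k$ attains the maximum at $y$, the displacement $e=\rho s_kc_k$ gives $\nabla\Phi(y+e)=L\rho s_kc_k$.

To find such a $k$, reveal the signs in order of decreasing $|c_k'y|$, stopping as soon as $s_kc_k'y\ge0$. Each call reveals at most two new signs in expectation. Hence, with probability at least $3/4$, some sign is still hidden at the end, and so $\psi(\hat y)\ge0$ with probability at least $3/8$. Since $\min_Y\psi=-L\rho R/\sqrt{8N}$, inequality (5) holds on average over the signs, and therefore for some choice of them. □

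For $\varepsilon\ge L\rho^2$, expected accuracy $\varepsilon$ thus requires $N\ge N_0\theta/144$ in the worst case.

## 3. Blocks of perturbed gradient steps

In this section we consider the unconstrained minimization of $f\triangleq\Phi+P$, where $P$ is a known convex $L$-smooth function. Section 4.2 will use $P$ to represent $Y$. Let $w\sim\mathcal N(0,\sigma^2I)$ be independent of $e$, and define the convex $2L$-smooth function

$$F(y)\triangleq\mathbb E[\Phi(y+w+e)+P(y+w)].$$

By (2),

$$f\le F\le f+\tfrac32L\rho^2. \tag{6}$$

Fix an integer $K\ge1$ and set

$$\alpha\triangleq\frac1{2LK},\qquad T\triangleq K^2,\qquad\tau\triangleq\alpha T=\frac K{2L}.$$

A *block* started at $u_{(0)}=y$ performs, for $t=0,\dots,T-1$,

$$g_{(t)}=\nabla\Phi(q_{(t)})+\nabla P(u_{(t)}+w_{(t)}),\qquad u_{(t+1)}=u_{(t)}-\alpha g_{(t)}, \tag{7}$$

where $q_{(t)}\triangleq u_{(t)}+w_{(t)}+e_{(t)}$. The algorithm draws the independent copies $w_{(t)}$ of $w$ and submits $u_{(t)}+w_{(t)}$ to the oracle. The block returns

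$$\bar u\triangleq\frac1T\sum_{t=1}^Tu_{(t)},\qquad G\triangleq\frac1T\sum_{t=0}^{T-1}g_{(t)}=\frac{y-u_{(T)}}\tau. \tag{8}$$

Throughout this section, the starting point $y$ is fixed.

### 3.1. Fluctuations of the iterates

**Lemma 4.** *Each $u_{(t)}$, and hence $\bar u$, is a $\Lambda$-Lipschitz function of the standard Gaussian vector $Z=(w_{(s)}/\sigma,\xi_{(s)})_{s<T}$, where $\Lambda^2=3\sigma^2/(2K)$. Consequently,*

$$\operatorname{Var}u_{(t)}\le\frac{3\rho^2}{2K},\qquad\operatorname{Var}\bar u\le\frac{3\rho^2}{2K}. \tag{9}$$

**Proof.** Run (7) with two values of $Z$, and let $\Delta$ denote differences between the runs. At step $t$, let $\gamma_1$ and $\gamma_2$ be the differences of the gradients of $\Phi$ and $P$. Put $\omega_1=\Delta w_{(t)}+\Delta e_{(t)}$ and $\omega_2=\Delta w_{(t)}$. Adding the left inequality of (2) to its mirror image gives

$$\gamma_i'(\Delta u_{(t)}+\omega_i)\ge\|\gamma_i\|^2/L,\qquad i=1,2.$$

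Using $\|\gamma_1+\gamma_2\|^2\le2\|\gamma_1\|^2+2\|\gamma_2\|^2$ and $2\alpha\le1/L$, we obtain

$$\|\Delta u_{(t+1)}\|^2-\|\Delta u_{(t)}\|^2\le\sum_{i=1}^2\Big(-\frac\alpha L\|\gamma_i\|^2+2\alpha\|\gamma_i\|\|\omega_i\|\Big)\le\alpha L\sum_{i=1}^2\|\omega_i\|^2.$$

Moreover,

$$\|\omega_1\|^2+\|\omega_2\|^2\le3\sigma^2\big(\|\Delta w_{(t)}/\sigma\|^2+\|\Delta\xi_{(t)}\|^2\big).$$

Summing over the steps gives $\|\Delta u_{(t)}\|^2\le3\alpha L\sigma^2\|\Delta Z\|^2=\Lambda^2\|\Delta Z\|^2$. The variance bounds follow from (3). □

The dimension of $Z$ grows with $T$, but only the dimension $m$ of the iterate enters (9).

The next lemma shows that adding a fluctuation of norm $O(\rho/\sqrt K)$ to $w$ changes its law by only $O(\rho/K)$.

**Lemma 5.** *Let $\zeta=\zeta(Z)\in\mathbb R^m$ be a centered $\Lambda$-Lipschitz function of a standard Gaussian vector $Z$, independent of $w$. Then*

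$$W_2(\zeta+w,w)\le\frac{\Lambda^2\sqrt m}{2\sigma}. \tag{10}$$

**Proof.** Let $D\zeta$ be the Jacobian of $\zeta$, and put

$$\Theta\triangleq\int_0^1D\zeta(Z_s)\,D\zeta(Z)'\,ds.$$

This random matrix is independent of $w$ and satisfies $\|\Theta\|\le\Lambda^2$. Let $X_r\triangleq r\zeta+w$ for $r\in[0,1]$, and let $\psi$ be smooth with compact support. Applying (3) conditionally on $w$, and then Gaussian integration by parts in $w$, gives

$$\frac d{dr}\mathbb E\psi(X_r)=\mathbb E[\zeta'\nabla\psi(X_r)]=r\sum_{i,j}\mathbb E[\Theta_{ij}\,\partial_i\partial_j\psi(X_r)]=\frac r{\sigma^2}\mathbb E[(\Theta w)'\nabla\psi(X_r)].$$

The laws of $X_r$ therefore solve the continuity equation with velocity field $r\sigma^{-2}\mathbb E[\Theta w\mid X_r]$. Its mean-square norm is at most $r\Lambda^2\sqrt m/\sigma$.

For a weakly continuous solution of the continuity equation with finite second moments, the $W_2$ distance between the endpoints is at most the time integral of this norm (Ambrosio, Gigli, & Savaré, 2008, Theorem 8.3.1). Integration over $[0,1]$ yields (10). □

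### 3.2. Inexact oracle for the mean iterate

Let $\mu_t\triangleq\mathbb Eu_{(t)}$, so that $\mu_{t+1}=\mu_t-\alpha\mathbb Eg_{(t)}$. We now show that this deterministic sequence is a gradient method for $F$ with an inexact oracle in the sense of Devolder et al. (2014), whose error is

$$\delta\triangleq\frac{9L\rho^2}{16K^2}.$$

For the primal analysis, we also define $U(q)\triangleq\nabla\Phi(q)'q-\Phi(q)$.

**Lemma 6.** *For each $t<T$ there is an affine function $l_t$ with gradient $\mathbb Eg_{(t)}$ such that*

$$0\le F(x)-l_t(x)\le L\|x-\mu_t\|^2+\delta\quad\text{for all }x\in\mathbb R^m, \tag{11}$$

$$l_t(0)\le-\mathbb EU(q_{(t)})+P(0)+4L\rho^2. \tag{12}$$

**Proof.** By Lemmas 4 and 5, there is a pair $(w,\tilde w)$ such that $w\sim\mathcal N(0,\sigma^2I)$, $\tilde w$ has the law of $u_{(t)}-\mu_t+w_{(t)}$, and

$$\mathbb E\|\tilde w-w\|^2\le\frac{9\rho^2}{16K^2}.$$

Take $e$ independent of this pair. Put $\tilde x=\mu_t+\tilde w$ and $\varphi(x)=\Phi(x+e)+P(x)$, and define

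$$l_t(x)\triangleq\mathbb E[\varphi(\tilde x)+\nabla\varphi(\tilde x)'(x+w-\tilde x)].$$

The pair $(\tilde x,e)$ has the law of $(u_{(t)}+w_{(t)},e_{(t)})$, so $l_t$ has gradient $\mathbb Eg_{(t)}$. Since $F(x)=\mathbb E\varphi(x+w)$ and $\varphi$ is convex and $2L$-smooth,

$$0\le F(x)-l_t(x)\le L\,\mathbb E\|x-\mu_t+w-\tilde w\|^2\le L\|x-\mu_t\|^2+\delta.$$

The last step uses $\mathbb E(w-\tilde w)=0$. This proves (11).

By convexity, the contribution of $P$ to $l_t(0)$ is at most $\mathbb EP(w)\le P(0)+L\rho^2/2$. With $q=\tilde x+e$, and since $\mathbb E(w+e)=0$, the contribution of $\Phi$ equals

$$-\mathbb EU(q)+\mathbb E[(\nabla\Phi(q)-\nabla\Phi(\mu_t))'(w+e)].$$

We have $\mathbb E\|q-\mu_t\|^2\le7\rho^2/2$ and $\mathbb E\|w+e\|^2\le2\rho^2$. By Cauchy–Schwarz, the last expectation is at most $\sqrt7L\rho^2$, and (12) follows. □

In the mean, a block therefore acts like a single gradient step of length $\tau=K/(2L)$.

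**Lemma 7.** *Let $\bar G\triangleq\mathbb EG$ and*

$$\ell(x)\triangleq F(\mathbb E\bar u)+\tfrac\tau2\|\bar G\|^2-\delta+\bar G'(x-y). \tag{13}$$

*Then $\ell\le\frac1T\sum_{t<T}l_t\le F$.*

**Proof.** Apply (11) at $\mu_{t+1}$. Using $L\le1/(2\alpha)$ and $\mathbb Eg_{(t)}=(\mu_t-\mu_{t+1})/\alpha$,

$$
\begin{aligned}
F(\mu_{t+1})&\le l_t(y)+\tfrac1\alpha(\mu_t-\mu_{t+1})'(\mu_{t+1}-y)+\tfrac1{2\alpha}\|\mu_{t+1}-\mu_t\|^2+\delta\\
&=l_t(y)+\tfrac1{2\alpha}\big(\|\mu_t-y\|^2-\|\mu_{t+1}-y\|^2\big)+\delta.
\end{aligned}
$$

Average over $t$, and use the convexity of $F$ together with $\mu_0=y$ and $\mu_T=y-\tau\bar G$. This gives $\ell(y)\le\frac1T\sum_tl_t(y)$. Both affine functions have gradient $\bar G$, so the inequality holds everywhere. □

## 4. Accelerated dithered dual gradient method

### 4.1. Momentum between blocks

Let

$$a_\nu\triangleq\frac{\tau(\nu+1)}4,\qquad\Gamma_\nu\triangleq\sum_{i<\nu}a_i=\frac{\tau\nu(\nu+1)}8,$$

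and note that $a_\nu^2\le\tau\Gamma_{\nu+1}/2$. Starting from $x_{(0)}=v_{(0)}=0$, perform for $\nu=0,\dots,M-1$

$$
\begin{aligned}
y_{(\nu)}&=(\Gamma_\nu x_{(\nu)}+a_\nu v_{(\nu)})/\Gamma_{\nu+1},\\
(x_{(\nu+1)},G_{(\nu)})&=\text{output }(\bar u,G)\text{ of a block started at }y_{(\nu)},\\
v_{(\nu+1)}&=v_{(\nu)}-a_\nu G_{(\nu)}.
\end{aligned}\tag{14}
$$

Write $\mathbb E_\nu$ for expectation conditional on everything before block $\nu$. Let $\bar x_{(\nu+1)}\triangleq\mathbb E_\nu x_{(\nu+1)}$ and $\bar x_{(0)}\triangleq0$. Let $\ell_\nu$ be the function (13) of block $\nu$, formed with $\mathbb E_\nu$. These objects are used only in the analysis.

**Lemma 8.** *For every fixed $x\in\mathbb R^m$,*

$$\mathbb EF(\bar x_{(M)})+\frac{\mathbb E\|v_{(M)}-x\|^2}{2\Gamma_M}\le\sum_{\nu<M}\frac{a_\nu}{\Gamma_M}\mathbb E\ell_\nu(x)+\frac{\|x\|^2}{2\Gamma_M}+\frac{5ML\rho^2}{K^2}. \tag{15}$$

**Proof.** Put $\bar G=\mathbb E_\nu G_{(\nu)}$ and $\chi=x_{(\nu)}-\bar x_{(\nu)}$. By (13), the definition of $y_{(\nu)}$, and $\ell_\nu\le F$,

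$$
\begin{aligned}
\Gamma_{\nu+1}\big(F(\bar x_{(\nu+1)})+\tfrac\tau2\|\bar G\|^2-\delta\big)&=\Gamma_\nu\ell_\nu(x_{(\nu)})+a_\nu\ell_\nu(v_{(\nu)})\\
&\le\Gamma_\nu F(\bar x_{(\nu)})+\Gamma_\nu\bar G'\chi+a_\nu\ell_\nu(x)+a_\nu\bar G'(v_{(\nu)}-x).
\end{aligned}
$$

The two inner products satisfy

$$\Gamma_\nu\bar G'\chi\le\Gamma_{\nu+1}\big(\tfrac\tau4\|\bar G\|^2+\tfrac1\tau\|\chi\|^2\big),$$

$$a_\nu\bar G'(v_{(\nu)}-x)\le\tfrac12\|v_{(\nu)}-x\|^2-\tfrac12\mathbb E_\nu\|v_{(\nu+1)}-x\|^2+\tfrac\tau4\Gamma_{\nu+1}\mathbb E_\nu\|G_{(\nu)}\|^2.$$

By (8) and (9),

$$\tfrac1\tau\mathbb E\|\chi\|^2\le\frac{3L\rho^2}{K^2},\qquad\tau\,\mathbb E_\nu\|G_{(\nu)}\|^2\le\tau\|\bar G\|^2+\frac{3L\rho^2}{K^2}.$$

The terms in $\|\bar G\|^2$ cancel. Hence the quantity $\mathbb E[\Gamma_\nu F(\bar x_{(\nu)})+\frac12\|v_{(\nu)}-x\|^2]$ increases in one iteration by at most

$$a_\nu\mathbb E\ell_\nu(x)+\Gamma_{\nu+1}\Big(\frac9{16}+3+\frac34\Big)\frac{L\rho^2}{K^2}.$$

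Summing over $\nu$ and using $\Gamma_{\nu+1}\le\Gamma_M$ gives (15). □

From now on, with $N_0$ and $\theta$ as in (1), let

$$N(\varepsilon)\triangleq N_0(1+\theta^{3/5})=\Big(\frac{LR^2}\varepsilon\Big)^{1/2}+\Big(\frac{LR^2}\varepsilon\Big)^{4/5}\Big(\frac{L\rho^2}\varepsilon\Big)^{3/5}.$$

**Corollary 9.** *Let $L\rho^2\le\varepsilon\le LR^2$, and choose*

$$K=\lceil\theta^{2/5}\rceil,\qquad M=\lceil N_0/\sqrt K\rceil. \tag{16}$$

*Then (14) makes at most $9N(\varepsilon)$ oracle calls,*

$$\frac1{\Gamma_M}\le\frac{16\varepsilon}{R^2},\qquad\frac{5ML\rho^2}{K^2}\le15\varepsilon, \tag{17}$$

*and, for every fixed $x$,*

$$\mathbb Ef(x_{(M)})\le f(x)+18\varepsilon+8\varepsilon\|x\|^2/R^2. \tag{18}$$

**Proof.** Since $\theta\le N_0$ and $N_0\ge1$, we have $K\le2N_0^2$, and hence $M\le3N_0/\sqrt K$. The number of calls is therefore

$$MK^2\le3N_0K^{3/2}\le9N_0(1+\theta^{3/5}).$$

The bounds (17) follow from $\Gamma_M\ge KM^2/(16L)$ and $K^{5/2}\ge\theta$.

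Since $F$ is $2L$-smooth, (9) gives $\mathbb EF(x_{(M)})\le\mathbb EF(\bar x_{(M)})+\frac32L\rho^2$. Combining this with (15), $\ell_\nu\le F$ and (6) proves (18). □

Lemma 5 is what changes the exponent. Smoothness and (9) alone would give $\delta=O(L\rho^2/K)$. One would then need $K^{3/2}\approx\theta$, which returns the worst-case count $N_0\theta$.

### 4.2. Constraints

Projecting inside a block would introduce a bias that Lemma 5 does not control. We instead represent $Y$ by the augmented Lagrangian term

$$P_\lambda(y)\triangleq\min_{x\in Y}\big\{\lambda'(x-y)+\tfrac L2\|x-y\|^2\big\}.$$

This function is convex, $L$-smooth, and nonpositive on $Y$. The minimum is attained at $\pi_\lambda(y)\triangleq\Pi_Y(y-\lambda/L)$, and

$$-\nabla P_\lambda(y)=\lambda^+(y)\triangleq\lambda+L(\pi_\lambda(y)-y).$$

For the analysis, let $\lambda^\star\triangleq\nabla\Phi(y^\star)$ and

$$r(\lambda)\triangleq\tfrac1{2L}\|\lambda-\lambda^\star\|^2,\qquad B(y)\triangleq\Phi(y)-\Phi^\star-\lambda^{\star\prime}(y-y^\star).$$

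**Lemma 10.** *For all $y,\lambda\in\mathbb R^m$,*

$$\Phi(y)+P_\lambda(y)-\Phi^\star+r(\lambda)=S_\lambda(y)\triangleq B(y)+\lambda^{\star\prime}(\pi_\lambda(y)-y^\star)+r(\lambda^+(y)). \tag{19}$$

*The three terms of $S_\lambda$ are nonnegative.*

**Proof.** With $\pi=\pi_\lambda(y)$,

$$r(\lambda^+(y))-r(\lambda)=(\lambda-\lambda^\star)'(\pi-y)+\tfrac L2\|\pi-y\|^2=P_\lambda(y)-\lambda^{\star\prime}(\pi-y).$$

Substitution gives (19). Nonnegativity follows from the convexity of $\Phi$ and the optimality of $y^\star$. □

The complete method, which we call the *dithered dual gradient* (DDG) method, takes $\varepsilon\in[L\rho^2,LR^2]$ as input.

1. Let $J$ be the largest integer with $(3/2)^J\varepsilon\le LR^2$, and put $\varepsilon_j=(3/2)^{J-j}\varepsilon$. Let $\lambda_0$ be the oracle's answer at the origin.
2. For $j=0,\dots,J$, run (14) from the origin with $P=P_{\lambda_j}$ and the parameters (16) for $\varepsilon_j$. Call the result $y_j$. If $j<J$, call the oracle at $y_j$ and set
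$$\lambda_{j+1}=\tfrac12\big(\lambda_j^+(y_j)+\nabla\Phi(y_j+e)\big).$$
3. Return $\hat y=\pi_{\lambda_J}(y_J)\in Y$.

**Theorem 11** (*Bound on the number of oracle calls*). *Let Problem (4) be equipped with a $\sigma$-perturbed oracle, and let $L\rho^2\le\varepsilon\le LR^2$. The DDG method makes at most $55N(\varepsilon)$ calls, and*

$$\mathbb E\Phi(\hat y)-\Phi^\star\le776\,\varepsilon.$$

**Proof.** We first show by induction that

$$\mathbb Er(\lambda_j)\le84\varepsilon_j. \tag{20}$$

For $j=0$, we have $\mathbb Er(\lambda_0)\le\frac L2(R^2+\rho^2)\le LR^2\le\frac32\varepsilon_0$.

Suppose that (20) holds for $j$. Apply (18) conditionally on $\lambda_j$, with $x=y^\star$. Since $P_{\lambda_j}(y^\star)\le0$, Lemma 10 gives

$$\mathbb ES_{\lambda_j}(y_j)\le\mathbb Er(\lambda_j)+26\varepsilon_j\le110\varepsilon_j. \tag{21}$$

By (2), for fixed $y$,

$$\mathbb Er(\nabla\Phi(y+e))\le\mathbb EB(y+e)\le B(y)+\tfrac12L\rho^2.$$

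Convexity of $r$ then yields

$$\mathbb Er(\lambda_{j+1})\le\tfrac12\mathbb ES_{\lambda_j}(y_j)+\tfrac14L\rho^2\le56\varepsilon_j=84\varepsilon_{j+1}.$$

This proves (20), and (21) follows for all $j\le J$.

Next, $B$ is $L$-smooth and $\|\nabla B\|^2\le2LB$ by (2). Therefore $B(\hat y)\le2B(y_J)+L\|\hat y-y_J\|^2$. Also,

$$L\|\hat y-y_J\|^2=\tfrac1L\|\lambda_J^+(y_J)-\lambda_J\|^2\le4r(\lambda_J^+(y_J))+4r(\lambda_J).$$

It follows that

$$\Phi(\hat y)-\Phi^\star=B(\hat y)+\lambda^{\star\prime}(\hat y-y^\star)\le4S_{\lambda_J}(y_J)+4r(\lambda_J).$$

By (20) and (21), the right-hand side has expectation at most $776\varepsilon$.

Finally, $1\le N(\varepsilon_j)\le(2/3)^{(J-j)/2}N(\varepsilon)$. The number of calls is thus at most $\sum_j(9N(\varepsilon_j)+1)\le55N(\varepsilon)$. □

### 4.3. Primal convergence rates

Consider the primal problem

$$\text{minimize }V(z)\quad\text{subject to }Az\le b, \tag{22}$$

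where $V$ is proper, closed and $\kappa_V$-strongly convex. It may take the value $+\infty$, so that simple constraints can remain in the inner problem. Let

$$z_y\triangleq\operatorname*{argmin}_z\{V(z)+y'(Az-b)\},\qquad\Phi(y)\triangleq-V(z_y)-y'(Az_y-b).$$

Then $\Phi$ is convex, $\nabla\Phi(y)=b-Az_y$, and $\Phi$ is $L$-smooth with $L=\|A\|^2/\kappa_V$ (Nesterov, 2005). The dual problem is (4) with $Y=\mathbb R^m_+$. We assume that it has a solution of norm at most $R$, and that the optimal value of (22) is $V^\star=-\Phi^\star$.

An oracle call now produces $z_{y+e}$. In the last round $j=J$ of the DDG method, let $\bar z_{(\nu)}$ be the average of the $T$ inner solutions computed in block $\nu$, and set

$$\hat z\triangleq\frac1{\Gamma_M}\sum_{\nu<M}a_\nu\bar z_{(\nu)}.$$

**Theorem 12** (*Bounds on primal infeasibility and suboptimality*). *Under these assumptions and those of Theorem 11,*

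$$\mathbb E\|[A\hat z-b]_+\|\le75\,\varepsilon/R,\qquad\mathbb E|V(\hat z)-V^\star|\le253\,\varepsilon. \tag{23}$$

**Proof.** All quantities refer to the last round. We apply Lemma 8 conditionally on $\lambda_J$ and then take expectations. By (6), (19) and (20),

$$\mathbb EF(\bar x_{(M)})\ge\Phi^\star-84\varepsilon. \tag{24}$$

For $Y=\mathbb R^m_+$, we have $\nabla P_\lambda(y)=-[\lambda-Ly]_+\le0$. Thus $G_{(\nu)}\le b-A\bar z_{(\nu)}$ componentwise. Since $v_{(M)}=-\sum_\nu a_\nu G_{(\nu)}$, it follows that

$$A\hat z-b\le v_{(M)}/\Gamma_M.$$

Take $x=y^\star$ in (15). Using $\ell_\nu(y^\star)\le F(y^\star)\le\Phi^\star+\frac32\varepsilon$, (17) and (24), we obtain $\mathbb E\|v_{(M)}-y^\star\|^2\le217\varepsilon\Gamma_M$. Hence

$$\mathbb E\|[A\hat z-b]_+\|\le\frac R{\Gamma_M}+\sqrt{\frac{217\varepsilon}{\Gamma_M}}\le\frac{75\varepsilon}R.$$

For the cost, observe that $U(q)=V(z_q)$ and $P_\lambda(0)\le0$. Lemma 7, (12) and the convexity of $V$ give

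$$\mathbb E\ell_\nu(0)\le-\mathbb EV(\bar z_{(\nu)})+4\varepsilon.$$

Taking $x=0$ in (15), and using (17), (24) and convexity again,

$$\mathbb EV(\hat z)\le-\mathbb EF(\bar x_{(M)})+19\varepsilon\le V^\star+103\varepsilon.$$

On the other hand, $V(\hat z)+y^{\star\prime}(A\hat z-b)\ge V^\star$, so $V(\hat z)-V^\star\ge-R\|[A\hat z-b]_+\|$. Therefore $\mathbb E|V(\hat z)-V^\star|\le(103+2\cdot75)\varepsilon$. □

### 4.4. Strongly convex objectives

For strongly convex $\Phi$, the number of calls needed to reach the round-off level is sublinear in the condition number.

**Corollary 13.** *Let Problem (4) be equipped with a $\sigma$-perturbed oracle. Suppose that $\Phi$ is $\kappa_\Phi$-strongly convex, and let $Q\triangleq L/\kappa_\Phi$ and $\Phi(0)-\Phi^\star\le\bar\varepsilon$. For $776L\rho^2\le\varepsilon\le\bar\varepsilon$, a point of $Y$ with expected suboptimality at most $\varepsilon$ can be found with*

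$$O\Big(\sqrt Q\,\log(2\bar\varepsilon/\varepsilon)+Q^{4/5}(L\rho^2/\varepsilon)^{3/5}\Big)$$

*oracle calls.*

**Proof.** In the proof of Theorem 11, the norm of $y^\star$ enters only through bounds that are affine in $\|y^\star\|^2$. The theorem therefore remains valid after moving the origin to a random point of $Y$ whose mean-square distance from $y^\star$ is at most $R^2$.

Suppose that the current point has expected suboptimality at most $2\eta$, where $\eta\ge\varepsilon$. By strong convexity we may take $R^2=4\eta/\kappa_\Phi$. Running the DDG method with input $\eta/776$ reduces the expected suboptimality to $\eta$, using $O(\sqrt Q+Q^{4/5}(L\rho^2/\eta)^{3/5})$ calls. Summing over $\eta=2^i\varepsilon$, $0\le i<\lceil\log_2(\bar\varepsilon/\varepsilon)\rceil$, proves the claim. □

## 5. Fixed-point implementation

### 5.1. Dithered inner problem

The inner solution $z_y$ depends on $y$ only through $A'y$. With the dither of Example 2, the required vector is $A'q-A'd$. The second term does not depend on the iterates, so it can be tabulated before the run, at the cost of one stored vector per call. The on-line product $A'q$ then has an operand with $p$ fractional bits. Similarly, when $q$ is broadcast as a price vector, the receivers can regenerate $d$ from a shared random source.

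Our analysis accounts only for this rounding. The inner solution, the gradient and the registers of the algorithm are taken to be exact, and enough integer bits are assumed to be available.

### 5.2. Number of fractional bits

**Corollary 14.** *Let the oracle be implemented as in Example 2, and let $0<\varepsilon\le LR^2$ and $0\le\beta\le3/5$. Suppose that*

$$p\ge\frac12\log_2\frac{Lm}{2\pi\varepsilon}+\frac12\Big(1-\frac{5\beta}3\Big)\log_2N_0. \tag{25}$$

*Then the DDG method attains the accuracy in Theorem 11, and for Problem (22) that in Theorem 12, with at most $110N_0^{1+\beta}$ oracle calls.*

**Proof.** Here $\rho^2=m4^{-p}/(2\pi)$. By (25), $L\rho^2\le\varepsilon N_0^{5\beta/3-1}\le\varepsilon$. Hence $\theta\le N_0^{5\beta/3}$ and $N(\varepsilon)\le2N_0^{1+\beta}$. □

The worst-case theory gives (25), up to an additive constant, with $1-\beta$ in place of $1-5\beta/3$. For the same order of oracle calls, dither thus saves $\frac\beta3\log_2N_0-O(1)$ bits relative to that guarantee. At the word length $\frac12\log_2(Lm/\varepsilon)+O(1)$, it reduces the guaranteed number of calls from $O(N_0^2)$ to $O(N_0^{8/5})$.

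## 6. Conclusions and future work

Worst-case analysis and bounded-variance analysis give the same trade-off between acceleration and round-off. We have shown that both are polynomially pessimistic for smooth convex problems when the argument of the gradient is dithered. Applying momentum once per block of perturbed gradient steps reduces the overhead from $\theta$ to $\theta^{3/5}$, with constraints and with primal guarantees.

The optimal trade-off under dither remains open: we have no lower bound that excludes $O(N_0)$ calls at the level $\varepsilon\approx L\rho^2$. The constants have not been optimized, and the method has not been tested numerically. Future work includes these questions, as well as the effect of rounding the inner solution and the internal registers.
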